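\documentclass[preprint,pra,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Smallest Finite Differences of Growing Order for the Ginibre Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finite differences of complex energy levels depend on the labelling of the
levels. For the $N$-dimensional Ginibre ensemble, the largest modulus of a
$k$th difference is minimised over all $N!$ labellings. Lower and upper bounds
with the same entropy formula are proved for all orders $k=N^{o(1)}$, with
probability tending to one. For $k\sim\kappa\ln N$ the minimum is
$N^{\psi(\kappa)+o(1)}$, with an explicit exponent $\psi(\kappa)>0$. In
particular, all differences can be kept below the radius of the spectrum if
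$\kappa<\kappa_*\approx1.548$, and cannot if $\kappa>\kappa_*$. For
$\ln N\ll k=N^{o(1)}$ the minimum is
$2^k\exp[-(c_*+o(1))k^{1/3}(\ln N)^{2/3}]$, where $c_*=(6\pi)^{2/3}/8$. The
results are compared with those for random labels and for uncorrelated levels.
\end{abstract}

\maketitle

\section{Introduction}

The Ginibre ensemble consists of $N\times N$ matrices with independent standard
complex Gaussian entries. The eigenvalues $Z_1,\dots,Z_N$ have the joint
density \cite{Ginibre}
\begin{equation}
P(z_1,\dots,z_N)=\prod_{j=1}^N\frac{e^{-|z_j|^2}}{\pi\,j!}\prod_{i<j}|z_i-z_j|^2 .
\label{jpdf}
\end{equation}
They form a Coulomb gas which fills the disc of radius $R=\sqrt N$ with density
$1/\pi$.

Duras \cite{Duras} introduced the second difference of these complex levels and
computed its distribution for $N=3$. He interpreted the maximum of the density
at the origin as a tendency of the levels to be homogeneously placed, and he
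proposed the study of the higher differences
\[
\Delta^kZ_i=\sum_{j=0}^k(-1)^{k-j}\binom kjZ_{i+j},\qquad i=1,\dots,N-k .
\]
Real levels are labelled in increasing order before differences are taken.
Complex levels have no such order, and Eq.~(\ref{jpdf}) labels them at random.
We ask how small the differences become when the labels are chosen in the best
possible way. The quantity of interest is
\[
M_{k,N}=\min_{\sigma\in S_N}\ \max_{1\le i\le N-k}
\Big|\sum_{j=0}^k(-1)^{k-j}\binom kjZ_{\sigma(i+j)}\Big| .
\]

For $k=1$ this is a travelling salesman problem, and tours with short steps are
classical \cite{Newman,Sekanina}. They give $M_{k,N}=O(2^k\ln N)$. Tours with
bounded acceleration through random points were studied in continuous time by
Savla, Bullo and Frazzoli \cite{Savla}. We know of no earlier treatment of
orders $k$ growing with $N$.

Let $\langle\cdot\rangle$ denote the average over $\theta\in[0,2\pi]$, and let
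$\ln^+=\max(\ln,0)$. For $h>0$ define $\lambda_k(h)\in(0,2^k)$ by
\begin{equation}
\Big\langle\ln^+\frac{|1-e^{i\theta}|^k}{\lambda_k(h)}\Big\rangle=h .
\label{level}
\end{equation}
This is the reverse water-filling equation of rate distortion theory
\cite{Kolmogorov}. We write w.h.p.\ for ``with probability tending to one as
$N\to\infty$''.

\begin{theorem}
Fix $0<\delta<1/2$, and let $k=k(N)\ge1$ satisfy $\ln k=o(\ln N)$. Then w.h.p.
\begin{equation}
\sqrt N\,\lambda_k\big((\tfrac12+\delta)\ln N\big)\le M_{k,N}\le
\sqrt N\,\lambda_k\big((\tfrac12-\delta)\ln N\big).
\label{main}
\end{equation}
\end{theorem}

To make the bounds explicit, put
\begin{equation}
\Lambda(\theta)=\frac1\pi\int_\theta^\pi\ln\frac{\sin(\phi/2)}{\sin(\theta/2)}\,d\phi,
\qquad
\psi(\kappa)=\frac12+\kappa\ln\Big(2\sin\frac{\theta_\kappa}2\Big),
\label{psi}
\end{equation}
where $\theta_\kappa\in(0,\pi)$ solves $\Lambda(\theta_\kappa)=1/(2\kappa)$.

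\begin{corollary}
The following limits hold in probability.

(a) If $k/\ln N\to\kappa\in(0,\infty)$, then
$\ln M_{k,N}/\ln N\to\psi(\kappa)>0$.

(b) If $k/\ln N\to\infty$ and $\ln k=o(\ln N)$, then
\[
\frac{k\ln2-\ln M_{k,N}}{k^{1/3}(\ln N)^{2/3}}\longrightarrow\frac{(6\pi)^{2/3}}8 .
\]
\end{corollary}

The lower bound follows from a first moment estimate (Sec.~\ref{lower}). For
the upper bound we choose eigenvalues one after another and feed the rounding
errors back through a filter. This is noise shaping, as in sigma-delta
quantisation \cite{DD,Gunturk}, where logarithmic integrals are known to govern
the best filters \cite{GC,OE}. A quantiser may use each of its values many
times, whereas a labelling must use every eigenvalue exactly once. Most of the
proof deals with this constraint.

We follow the plan of the absorbing method \cite{RRS}, in the reservoir form
used by Allen, B\"ottcher, Kohayakawa and Person for tight Hamilton cycles
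\cite{ABKP}. Their theorem concerns independent hyperedges of fixed size and
does not apply here. Section~\ref{filters} prepares the filters,
Sec.~\ref{reservoir} builds the reservoir, Sec.~\ref{feedback} controls which
eigenvalues the feedback uses, and Sec.~\ref{whole} assembles the labelling.
Section~\ref{comparison} derives the Corollary and compares the answer with
other labellings and with uncorrelated levels.

\section{Bounds for a Generic Labelling}
\label{lower}

We use the following standard facts \cite{Ginibre,HKPV}. The density
(\ref{jpdf}) equals $\det[K(z_i,z_j)]/N!$, where
\[
K(z,z')=\frac1\pi e^{-(|z|^2+|z'|^2)/2}\sum_{j<N}\frac{(z\overline{z'})^j}{j!}
\]
is the kernel of a projection of rank $N$. The number of eigenvalues in a given
set is distributed as a sum of independent Bernoulli variables. Moreover,
$\pi K(z,z)$ is the probability that a Gamma variable of shape $N$ exceeds
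$|z|^2$. Chernoff's bound therefore gives, for $N\ge2$,
\begin{equation}
\pi K(z,z)\le4e^{-|z|^2/N},\qquad
\big|\pi K(z,z)-\mathbf 1_{|z|\le R}\big|\le e^{-(|z|-R)^2}.
\label{diag}
\end{equation}
In particular, w.h.p.\ all eigenvalues satisfy $|Z_j|\le R+\ln N$.

The function $\lambda_k$ is decreasing. From Eq.~(\ref{level}) and
$\langle\ln|1-e^{i\theta}|\rangle=0$ we get
\begin{equation}
\lambda_k(h)\ge e^{-h},\qquad \lambda_k(h-t)\ge e^t\lambda_k(h)\quad(0\le t<h).
\label{lambda}
\end{equation}
Given $h$, put
\[
\lambda=\lambda_k(h),\qquad q(\theta)=1+\lambda^{-2}|1-e^{i\theta}|^{2k},\qquad
\gamma=\exp\langle\ln q\rangle .
\]
Then $e^{2h}\le\gamma\le2e^{2h}$. For a finite set $I\subset\mathbb Z$, let
$T_I$ be the Gram matrix of the functions $e^{it\theta}$, $t\in I$, for the
squared norm $\langle|f|^2q\rangle$. Put $Q(I)=\gamma^{-|I|}\det T_I$, with
$Q(\emptyset)=1$. This quantity is invariant under translations and reflections
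of $I$.

For $t\notin I$, the number $\gamma\,Q(I\cup\{t\})/Q(I)$ is the squared
distance of $e^{it\theta}$ from the span of the functions indexed by $I$. Two
familiar properties follow.
\begin{itemize}
\item[(T1)] The ratio $Q(I\cup\{t\})/Q(I)$ does not increase when $I$ is enlarged.
\item[(T2)] The ratio is at least $1$ if $t$ lies to the left, or to the right,
of all of $I$.
\end{itemize}
The second is Szeg\H o's inequality: for a polynomial $p$ with $p(0)=1$,
Jensen's inequality gives
$\langle|p|^2q\rangle\ge\gamma\exp\langle\ln|p|^2\rangle\ge\gamma$.
We write $[n]=\{1,\dots,n\}$.

\begin{proposition}
Let $1\le k<N$ and $h>0$. The probability that the $N-k$ differences of order
$k$ have root mean square at most $\sqrt N\lambda_k(h)$ for some labelling is
at most $(4eN)^Ne^{-2(N-k)h}$.
\end{proposition}

\begin{proof}
Let $W$ be the $(N-k)\times N$ matrix of $\Delta^k$. By Hadamard's inequality
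and Eq.~(\ref{diag}), $N!\,P(z)\le(4/\pi)^Ne^{-\|z\|^2/N}$. The indicator of
the event for one labelling is at most $\exp(N-\|Wz\|^2/(N\lambda^2))$.
Summing over labellings and integrating gives the bound
$(4eN)^N/\det(1+\lambda^{-2}W^*W)$. By (T2),
\[
\det(1+\lambda^{-2}W^*W)=\det(1+\lambda^{-2}WW^*)=\det T_{[N-k]}
\ge\gamma^{N-k}\ge e^{2(N-k)h}.\qedhere
\]
\end{proof}

Taking $h=(\frac12+\delta)\ln N$ proves the lower bound in Eq.~(\ref{main}),
for every $k=o(N)$.

The upper bound is easy when $k\le\delta\ln N$. W.h.p.\ every square of a grid
of side $\ln N$ contained in $|z|\le R-\ln N$ holds an eigenvalue. Joining
eigenvalues at distance at most $10\ln N$ then gives a connected graph. The
vertices of a connected graph can be ordered so that consecutive ones are at
graph distance at most three \cite{Sekanina}. Hence
\begin{equation}
M_{k,N}\le15\cdot2^k\ln N .
\label{short}
\end{equation}
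For $k\le\delta\ln N$ and large $N$ this is at most $N^\delta$, which suffices
by Eq.~(\ref{lambda}).

\section{Filters and Guides}
\label{filters}

Until the end of Sec.~\ref{whole} we assume that $\delta\ln N<k=N^{o(1)}$ and
that $N$ is large. Positive constants $c$ and implied constants may depend on
$\delta$. We fix
\begin{gather*}
H=\lfloor N^{\delta/21}\rfloor,\qquad h=\ln(R/H^{20}),\qquad w=k^3,\qquad L=k^7,\\
r=H^6,\qquad b=H^{10},\qquad \rho=R/H^9,
\end{gather*}
and take $\lambda,q,\gamma$ as in Sec.~\ref{lower}. Thus $w$, $L$ and $\ln N$
are $H^{o(1)}$, and
\begin{equation}
R>H^{21},\qquad b^2\gamma\le2\rho^2/H^2,\qquad
s:=\lambda^{1/k}\in[e^{-1/(2\delta)},2].
\label{scales}
\end{equation}
We shall find a labelling with all differences at most $HR\lambda$. By
Eq.~(\ref{lambda}), $H\lambda\le\lambda_k(\ln(R/H^{21}))$, so this proves the
Theorem.

Call a sequence $y$ on $\mathbb Z$ \emph{quiet} if $\|y\|_\infty\le\rho$ and
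$\|\Delta^ky\|_\infty\le\lambda\rho$. In this definition finite sequences are
extended by zero. The labelled spectrum will be a smooth sequence, called the
guide, plus quiet pieces.

\subsection{The filter}

At a complex zero of $q$ we have $2\sin(\theta/2)=se^{i\pi(2j+1)/(2k)}$ for an
integer $j$. The imaginary part of this number has modulus at least $s/k$, so
$|{\rm Im}\,\theta|\ge c/k$. The Fej\'er--Riesz factorisation thus reads
\[
q(\theta)=\gamma\prod_{j=1}^k|1-\alpha_je^{i\theta}|^2,\qquad|\alpha_j|\le e^{-c/k}.
\]
The polynomial $G_m(z)=\prod_j[1-(\alpha_jz)^m]/[1-\alpha_jz]$ has degree
$k(m-1)$, has no zero in the closed unit disc, and satisfies
\begin{equation}
G_m(0)=1,\qquad|G_m(e^{i\theta})|^2q(\theta)\le\gamma\exp(2ke^{-cm/k}).
\label{Gm}
\end{equation}
Our filter is $G=G_{k^2}=\sum_jg_jz^j$, where $g_j=0$ unless $0\le j\le w$.
Since $|G|^2q\le2\gamma$ on the circle, the coefficients of $G$ are bounded by
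$\sqrt{2\gamma}$, and those of $(1-z)^kG$ by $\lambda\sqrt{2\gamma}$. By
Eq.~(\ref{scales}),
\begin{equation}
g*\eta\ \text{ is quiet whenever }\ \|\eta\|_\infty\le2b\ln^2N .
\label{quiet}
\end{equation}

\subsection{A quiet Gaussian block}

Let $y\in\mathbb C^L$ be a centred circular complex Gaussian vector with
covariance $\Sigma=b^2\gamma\,T_{[L]}^{-1}$. The variable
$y^*T_{[L]}y=\|y\|_2^2+\lambda^{-2}\|\Delta^ky\|_2^2$ has mean
$Lb^2\gamma=o(\rho^2)$. Hence $y$ is quiet w.h.p.

Some eigenvalues of $\Sigma$ may be extremely small, but all its principal
minors are large. This will allow us to realise the block by random points.

\begin{lemma}
\label{minors}
We have $\Sigma_{tt}\ge b^2/2$ for all $t$. Every nonempty $J\subset[L]$
contains an index $t$ for which the principal submatrix $\Sigma_J$ satisfies
$\det\Sigma_J\ge\Sigma_{tt}(cb^2)^{|J|-1}$.
\end{lemma}

\begin{proof}
Put $Q_n=Q([n])$. By (T2) and Eq.~(\ref{Gm}) with $m=\lfloor n/k\rfloor+1$,
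\[
1\le Q_{n+1}/Q_n\le\exp(2ke^{-cn/k^2}).
\]
So $Q_n$ increases to a limit $Q_\infty\le e^{O(w)}$, and $Q_\infty\le2Q_w$. By
(T2), a set $I$ which contains $n$ consecutive integers has $Q(I)\ge Q_n$.
Jacobi's identity for complementary minors gives
\[
\det\Sigma_J=b^{2|J|}\,Q([L]\setminus J)/Q_L .
\]
Let $\Gamma$ be a longest interval, possibly empty, in $[L]\setminus J$. If
$|J|\le w$, then $|\Gamma|\ge(L-w)/(w+1)\ge w$. The case $|J|=1$ gives the
first assertion.

Let $|J|\ge2$. After a reflection we may assume that $\Gamma$ lies in
$I=\{t+1,\dots,L\}$, where $t=\min J$. Add the indices $t-1,\dots,1$ one by one
to both $I\setminus J$ and $I$. Property (T1) gives
\[
\frac{\det\Sigma_J}{\Sigma_{tt}\,b^{2(|J|-1)}}
=\frac{Q([L]\setminus J)}{Q([L]\setminus\{t\})}
\ge\frac{Q(I\setminus J)}{Q(I)}\ge\frac{Q_{|\Gamma|}}{Q_\infty}.
\]
The last ratio is at least $1/2$ if $|J|\le w$, and at least $e^{-O(w)}$
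otherwise. In both cases it is at least $c^{|J|-1}$.
\end{proof}

\subsection{Guides}

Let $\beta$ be the distribution of a sum of $k$ independent uniform variables
on $\{0,\dots,\lceil2/s\rceil-1\}$. It is supported in $[0,w)$, and
$\|\Delta^k\beta\|_1\le s^k=\lambda$. Define a step and a bump by
\[
\chi_t=\sum_{j<t}\beta_j,\qquad B_t=\|\beta\|_2^{-2}\sum_j\beta_j\beta_{j+t}.
\]
Then $\chi_t=1$ for $t\ge w$, $B_0=1$, and $B_t=0$ for $|t|\ge w$. Furthermore,
\begin{equation}
\|\Delta^kB\|_\infty\le w\lambda,\qquad0\le B_t\le1-w^{-2}\quad(t\ne0).
\label{bump}
\end{equation}
The first bound uses $\|\beta\|_2^2\ge1/w$. For the second, note that
$2(1-B_t)\|\beta\|_2^2=\|\beta-\beta_{\cdot+t}\|_2^2$ and that
$w\|\beta-\beta_{\cdot+t}\|_2\ge\|\beta-\beta_{\cdot+wt}\|_2=\sqrt2\|\beta\|_2$.

Divide time into \emph{stretches} of length at least $w$. Choose
\emph{anchors} $V_0,V_1,\dots$ of modulus at most $R$. At the local times
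$t=1,2,\dots$ of the $i$th stretch, the \emph{guide} is
\begin{equation}
u_t=(1-\chi_t)V_{i-1}+\chi_tV_i .
\label{guide}
\end{equation}
Before the first stretch it equals $V_0$. On a stretch of length $4w$ we may
also add a bump $(z-V_i)B_{t-2w}$ with $|z|\le2R$. The guide then passes
through $z$ at the local time $2w$, which we call \emph{marked}.

Without bumps, the guide is the convolution of $\beta$ with a piecewise
constant sequence bounded by $R$. Any $k+1$ consecutive times meet at most one
bump. Every guide therefore satisfies
\begin{equation}
\|\Delta^ku\|_\infty\le4wR\lambda .
\label{guidebound}
\end{equation}

\section{Reservoir of Eigenvalues}
\label{reservoir}

\subsection{Poisson points in the spectrum}

We generate the spectrum by the sequential algorithm of Ref.~\cite{HKPV},
written as rejection sampling. For a finite set $A$ let
$K[A]=[K(a,a')]_{a,a'\in A}$, and put
\[
K^A(z)=\frac{\det K[A\cup\{z\}]}{\det K[A]}=K(z,z)-v^*K[A]^{-1}v,
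\qquad v=(K(a,z))_{a\in A}.
\]
Then $0\le K^A\le1/\pi$ and $\int K^A=N-|A|$.

Let \emph{proposals} $z\in\mathbb C$ arrive as a Poisson process of rate one
per unit area and unit time, with independent uniform marks in $[0,1]$. Accept
a proposal if its mark is below $\pi K^A(z)$, where $A$ is the set accepted so
far. The next accepted point has density $K^A/(N-|A|)$. The product of these
densities telescopes to Eq.~(\ref{jpdf}), so we may take the accepted points as
the eigenvalues.

\begin{lemma}
\label{poisson}
W.h.p.\ every proposal which arrives before time $1/4$, lies in
$|z|\le R-\ln N$, and is at distance at least $\ln N$ from all earlier
proposals is an eigenvalue.
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the whole spectrum and $A_i=\mathcal Z\setminus\{Z_i\}$.
The $i$th diagonal entry of $K[\mathcal Z]^{-1}$ is $1/K^{A_i}(Z_i)$, and
$K^{A_i}$ is the conditional density of $Z_i$ given the other eigenvalues. Thus
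\[
\Pr\big(K^{A_i}(Z_i)\le N^{-3},\ |Z_i|\le2R\big)\le4\pi N^{-2}.
\]
So w.h.p.\ ${\rm tr}\,K[\mathcal Z]^{-1}\le N^4$. By interlacing,
$\|K[A]^{-1}\|\le N^4$ for all $A\subset\mathcal Z$.

Let $z$ be a proposal as in the statement, and let $a$ be accepted earlier.
Complete the exponential series in $K$, and bound its tail by the
Cauchy--Schwarz inequality and Eq.~(\ref{diag}). This gives
\[
\pi|K(a,z)|\le e^{-|z-a|^2/2}+e^{-(R-|z|)^2/2}\le2e^{-(\ln^2N)/2}.
\]
Consequently $\pi K^A(z)>1-N^{-2}$. W.h.p.\ no proposal in the disc before time
$1/4$ has a mark above $1-N^{-2}$.
\end{proof}

\subsection{The chain}

A \emph{cell} is a square of a fixed grid of side $r$ which is contained in the
disc $|z|\le R(1-H^{-3}/2)$. We subdivide the grid into \emph{boxes} of side
$H$. A \emph{link} from $a$ to $a'$ is a vector $x\in\mathbb C^L$ for which
$(x_t-(1-\chi_t)a-\chi_ta')_{t\in[L]}$ is quiet. Between a link ending at $a$
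and a link starting at $a$, the point $a$ may be either inserted or omitted
without producing large differences.

\begin{lemma}
\label{chain}
W.h.p.\ there are points $a_1,\dots,a_n$, one in each box of each cell, and
links $x^{(i)}$ from $a_i$ to $a_{i+1}$ for $i\in[n]$, where $a_{n+1}=0$, with
the following properties. The points $a_1,\dots,a_n$ and all entries of the
links are distinct eigenvalues. Each cell contains at most $r^2H^{-3/4}$ of
them.
\end{lemma}

\begin{proof}
Cut the arrival times into intervals of length $1/H$. The corresponding
\emph{classes} of proposals are independent Poisson processes of intensity
$1/H$. We use one initial class, followed by $\lceil\ln N\rceil$ rounds of $L$
classes each. All of them arrive before time $1/4$. W.h.p.\ they put at most
$H^{5/4}$ proposals in each box meeting $|z|\le R$. This gives the last
assertion.

\emph{Choice of the $a_i$.} Divide a box into $\lfloor\sqrt H\rfloor^2$ equal
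squares. Independently, and with probability at least $c$, each square contains
exactly one point of the initial class, at distance at least $\ln N$ from its
boundary. So w.h.p.\ we can choose such a point $a_i$ in every box of every
cell. Number these points row by row, from left to right, and put
$u^{(i)}_t=(1-\chi_t)a_i+\chi_ta_{i+1}$.

Apart from the last one, each segment $[a_i,a_{i+1}]$ either joins adjacent
boxes or is the unique passage between two adjacent rows. Hence a disc of
radius $\ell\ge H$ meets $O(\ell^2/H^2)$ segments. Since $\Sigma_{tt}\ge H^2$,
it follows that for all $i$ and $t$
\begin{equation}
\sum_j\exp\Big(-\frac{|u^{(i)}_t-u^{(j)}_t|^2}{2\Sigma_{tt}}\Big)=O(\Sigma_{tt}/H^2).
\label{load}
\end{equation}

\emph{One round.} Condition on the earlier classes, assuming that they respect
the bound $H^{5/4}$. Let $\Pi_1,\dots,\Pi_L$ be the classes of the round. Let
$f_i$ be the complex Gaussian density with mean $u^{(i)}$ and covariance
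$\Sigma$, and let $f_{i,J}$ be its marginal on the coordinates in $J$. Put
\[
X_i=H^L\sum_{x\in\Pi_1\times\dots\times\Pi_L}f_i(x),\qquad
\Omega_{ij}=\sum_{\emptyset\ne J\subset[L]}H^{|J|}\int f_{i,J}f_{j,J}.
\]
We use the Mecke formula \cite{LP}, sorting pairs $x,x'$ by the set $J$ of
coordinates in which they agree. It gives $\E X_i=1$ and
${\rm Var}\,X_i=\Omega_{ii}$. It also shows that $\Omega_{ij}$ is the expected
sum of $H^{2L}f_i(x)f_j(x')$ over pairs which share a point.

With $\xi=(u^{(i)}-u^{(j)})_J$ and any $t\in J$,
\[
\int f_{i,J}f_{j,J}=\frac{\exp(-\xi^*\Sigma_J^{-1}\xi/2)}{(2\pi)^{|J|}\det\Sigma_J}
\le\frac{\exp(-|\xi_t|^2/(2\Sigma_{tt}))}{\det\Sigma_J}.
\]
Choose $t$ by Lemma~\ref{minors} and apply Eq.~(\ref{load}). We obtain
\begin{equation}
\sum_j\Omega_{ij}\le O(H^{-2})\sum_{m\ge1}(LH)^m(cb^2)^{1-m}=O(L/H)=o(1).
\label{overlap}
\end{equation}
For each $i$ with $X_i\ge1/2$, independently draw a candidate
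$x\in\Pi_1\times\dots\times\Pi_L$ with probability $H^Lf_i(x)/X_i$. The
probability that $i$ has no candidate, or that its candidate shares a point
with another candidate, is at most $4\sum_j\Omega_{ij}=o(1)$.

Call the candidate for $i$ \emph{bad} if $x-u^{(i)}$ is not quiet, or if one of
its entries is within $\ln N$ of another proposal of the present round or of an
earlier class. By the Mecke formula, the probability of a bad candidate is at
most twice the probability that an independent vector of density $f_i$ is bad
after its entries are added to $\Pi_1,\dots,\Pi_L$. For this vector there are
four contributions.
\begin{enumerate}
\item The difference $x-u^{(i)}$ fails to be quiet with probability $o(1)$. If
it is quiet, all entries of $x$ lie in $|z|\le R-\ln N$.
\item An entry is near an earlier proposal in $|z|\le R$ with probability
$O(LH^{-3/4}\ln^2N)$. Indeed, since $\Sigma_{tt}\ge H^2$, the suprema of the
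density of $x_t$ over the $\ln N$-neighbourhoods of the boxes sum to
$O(H^{-2})$.
\item An entry is near one of the Poisson points of the round with probability
$O(L^2H^{-1}\ln^2N)$.
\item Two entries are near each other with probability $O(L^2b^{-2}\ln^2N)$.
Indeed, by Lemma~\ref{minors}, one of the two has conditional variance at least
$cb^2$ given the other.
\end{enumerate}
All these bounds are $o(1)$, uniformly in $i$.

\emph{Conclusion.} In each round, with conditional probability at least
$1-e^{-2}$, the index $i$ obtains a candidate which is not bad and is disjoint
from the other candidates. There are at most $N$ indices and $\lceil\ln N\rceil$
rounds. So w.h.p.\ every index succeeds in some round. Candidates from
different rounds are disjoint, and Lemma~\ref{poisson} shows that all chosen
points are eigenvalues.
\end{proof}

\section{Feedback Distributions}
\label{feedback}

In this section the point sets are fixed, and all randomness is auxiliary. Let
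$D$ be the disc $|z|\le R(1-H^{-3})$. The cells cover its $\rho$-neighbourhood.
A \emph{run} is a finite, possibly empty, sequence
\begin{equation}
x_t=u_t+\sum_{j\ge0}g_j\eta_{t-j}\quad(t\ge1),\qquad|\eta_t|\le2b\ln^2N .
\label{run}
\end{equation}
Here $\eta_t=0$ outside the times of the run, and $u$ is a guide made of whole
stretches, with anchors in $D$ and initial anchor $0$.

To continue a run, we extend its guide and number the new times from $1$. Draw
independent \emph{dithers} $\zeta_t$ with density $e^{-|z|/b}/(2\pi b^2)$. At
time $t$ form the \emph{target}
\[
\xi_t=u_t+\zeta_t+\sum_{j\ge1}g_j\eta_{t-j}.
\]
Choose $x_t=\xi_t+e_t$, where the error $e_t$ is a function of
$\zeta_1,\dots,\zeta_t$ and $|e_t|\le2r$. Then set $\eta_t=\zeta_t+e_t$. This
continues the run as long as $|\zeta_t|\le b\ln^2N$.

Without errors, $\xi_t-u_t$ would equal $Y_t=\sum_jg_j\zeta_{t-j}$ for $t>w$.
The filter amplifies the errors by a power of $N$. Nevertheless, they hardly
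change the distribution of a pair of targets.

\begin{lemma}
\label{pair}
Let $w<t<t'\le t+w$. For any rule of choice, the conditional law of
$(\xi_t-u_t,\xi_{t'}-u_{t'})$ given the dithers before time $t-w$ lies between
$e^{-\epsilon}$ and $e^{\epsilon}$ times the law of $(Y_t,Y_{t'})$, where
$\epsilon=O(w^5r/b)=H^{-4+o(1)}$.
\end{lemma}

\begin{proof}
Put $d=t'-t$ and $v_n=(g_{n-d},g_n)$. The pair in question equals
\begin{equation}
\sum_{n=0}^{d+w}\big(v_n\zeta_{t'-n}+v_n'e_{t'-n}\big),
\label{pairsum}
\end{equation}
where $v_0'=0$, $v_d'=(0,g_d)$, and $v_n'=v_n$ otherwise. We claim that
\begin{equation}
v_n'=\sum_{0\le i<n}c_{n,i}v_i,\qquad\sum_i|c_{n,i}|=O(w^4).
\label{recurrence}
\end{equation}

The polynomial $G$ has degree at most $w$ and no zero in the closed unit disc.
Hence the Taylor coefficients of $zG'/G$ are bounded by $w$, and the constant
one vanishes. The operator $\Theta=z\partial_z-zG'/G$ acts on coefficient
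sequences by a lower triangular matrix. Its $n$th diagonal entry is $n$, and
its rows with $n\le2w$ have absolute sums $O(w^2)$.

We have $\Theta G=0$ and $\Theta(z^dG)=d\,z^dG$. So $\Theta(\Theta-d)$
annihilates both coordinates of $(v_n)$. Its $n$th diagonal entry is $n(n-d)$,
and its $n$th row gives Eq.~(\ref{recurrence}) for $n\ne0,d$. For $n=d$ use the
$d$th row of $\Theta G=0$, together with $v_i=(0,g_i)$ for $i<d$. The case
$n=0$ is trivial.

Now delete the error terms from Eq.~(\ref{pairsum}) in the order
$n=0,1,\dots$, as in Lindeberg's method. At step $n$, condition on the dithers
up to time $t'-n$. All remaining errors are then fixed. By
Eq.~(\ref{recurrence}), deleting $v_n'e_{t'-n}$ amounts to translating the
independent dithers $\zeta_{t'-i}$, $i<n$, by a total amount $O(w^4r)$. This
changes their joint density by a factor $\exp O(w^4r/b)$. There are at most
$2w+1$ steps.
\end{proof}

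The density of $Y_t$ is symmetric and log-concave. By Anderson's inequality
\cite{Anderson}, the centred disc has the largest probability among discs of
radius $r$. Also $|Y_t|\le\rho$ w.h.p., and fewer than $N/2$ discs of radius
$r$ cover the disc of radius $\rho$. Therefore
\begin{equation}
\Pr(|Y_t|\le r)\ge1/N .
\label{hit}
\end{equation}

We also need a concentration estimate. Let $X_t\in[0,1]$ be adapted to a
filtration $\mathcal F_t$. Suppose that
$\E(X_t\mid\mathcal F_{t-2H^4})=(1+O(\epsilon))\mu_t$, where the $\mu_t$ are
deterministic and $\sum_t\mu_t\le3r^2$. Then
\begin{equation}
\Big|\sum_tX_t-\sum_t\mu_t\Big|\le r^2H^{-4+o(1)},
\label{conc}
\end{equation}
except with probability $O(e^{-c\ln^2N})$. To see this, apply Freedman's
martingale inequality \cite{Freedman} in each residue class modulo $2H^4$. If
the $\mu_t$ in a class sum to $\mu'$, the martingale deviation is at most
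$(\sqrt{\mu'}+1)\ln^2N$. By the Cauchy--Schwarz inequality these deviations sum
to $O(rH^2\ln^2N)$, and $rH^2=r^2H^{-4}$.

Let $U$ be a finite set and let $F\ge0$ be a function on the plane. We call
$(U,F)$ \emph{realisable} if the following holds for every finite set $S$,
disjoint from $U$, which has at least $\int_CF+r^2H^{-3}$ points in each cell
$C$. Every run can be continued through distinct points of $U\cup S$, so that
the continuation uses all of $U$, and the number of points of $S$ it uses in
each cell $C$ is within $r^2H^{-3}$ of $\int_CF$.

\begin{lemma}
\label{profile}
(a) If $U$ consists of at most $NH^{-1/3}$ points in $|z|\le R+\ln N$, then
$(U,F)$ is realisable for some $F$ with $0\le F\le O(w^5|U|/N)$ and Lipschitz
constant at most $1/R$.

(b) If $F$ is supported in $D$, satisfies $0\le F\le1$ and $\int F\ge N/2$, and
has Lipschitz constant at most $H^3/R$, then $(\emptyset,F)$ is realisable.
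\end{lemma}

\begin{proof}
We first choose the guide and then the dithers. In both cases there will be at
most $4N$ new times, divided into stretches of length at most $H^4$. We omit
the first new stretch from all counts, which is harmless since
$H^4=o(r^2H^{-4})$.

For an unmarked time $t$, let $\tilde Y_t$ be independent of the guide, with
the following law. If there is a marked time $\tau$ with $|t-\tau|\le w$, it is
the law of $Y_t$ conditioned on $|Y_\tau|\le r$. Otherwise it is the law of
$Y_t$. Marked times will be $4w$ apart, so $\tau$ is unique.

\emph{The guide in case (a).} For each $z\in U$ use one stretch of length $4w$
with a bump through $z$. Take the new anchors independently, with density
proportional to $\max(1-2|z|/R,0)$. By Eq.~(\ref{bump}) the guide lies in $D$
at all unmarked times, because
\[
(1-w^{-2})(R+\ln N)+w^{-2}R/2\le R(1-H^{-3}).
\]
At each unmarked time after the first stretch, some random anchor enters $u_t$
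with coefficient at least $w^{-2}$. So $u_t+\tilde Y_t$ has a density bounded
by $O(w^4/N)$, with Lipschitz constant $O(w^6/(NR))$. Let $F$ be the sum of
these densities. It has the stated bounds, and $F\le1$.

\emph{The guide in case (b).} Use $\lfloor H^{-4}\int F\rfloor$ stretches of
length $H^4$ without bumps. Take the new anchors independently, with density
$F/\int F$. At the first $w$ times of a stretch, the density of $u_t+\tilde Y_t$
is at most $4/\int F$. At the other times it is $(F+O(H^{-6}))/\int F$, since
$\E|Y_t|\le\rho$. The sum of the densities is thus $F+O(wH^{-4})$.

In both cases apply Eq.~(\ref{conc}) to
$X_t=\Pr(u_t+\tilde Y_t\in C\mid u)$. This variable depends only on the anchors
of the current and the preceding stretch. We can therefore fix a guide such
that, for every cell $C$,
\begin{equation}
\Big|\sum_{t\ {\rm unmarked}}\Pr(u_t+\tilde Y_t\in C)-\int_CF\Big|\le r^2H^{-4+o(1)}.
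\label{ideal}
\end{equation}

\emph{The rule of choice.} At an unmarked time, take an unused point of $S$ in
the cell containing $\xi_t$. At a marked time $\tau$, take the point
$u_\tau\in U$, provided that $|\xi_\tau-u_\tau|\le r$. If the required choice is
impossible, put $x_t=\xi_t$ and record a failure. The errors are at most $2r$,
so Lemma~\ref{pair} applies.

\emph{The dithers.} We now change their law. For each marked $\tau$ in turn,
draw $\zeta_{\tau-w},\dots,\zeta_\tau$ conditionally on the past and on the
event $|\xi_\tau-u_\tau|\le r$. Whatever the past, the probability of this
event is within a factor $e^{\pm\epsilon}$ of $\Pr(|Y_\tau|\le r)$, by
Lemma~\ref{pair}. It is at least $1/(2N)$ by Eq.~(\ref{hit}). Hence w.h.p.\ all
dithers are still at most $b\ln^2N$ in modulus. In that case every unmarked
target lies in a cell, by Eq.~(\ref{quiet}).

Let $t$ be an unmarked time after the first stretch. Under the new law,
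\begin{equation}
\Pr(\xi_t\in C\mid\zeta_1,\dots,\zeta_{t-3w})
=e^{O(\epsilon)}\Pr(u_t+\tilde Y_t\in C).
\label{actual}
\end{equation}
Indeed, suppose that $|t-\tau|\le w$ for a marked $\tau$, and condition on the
dithers before $\min(t,\tau)-w$. Up to a factor $e^{\pm\epsilon}$, the new
probability of $\xi_t\in C$ is the old probability of
$\{\xi_t\in C,\ |\xi_\tau-u_\tau|\le r\}$ divided by $\Pr(|Y_\tau|\le r)$.
Lemma~\ref{pair} then gives Eq.~(\ref{actual}). If there is no such $\tau$, the
conditional law of $\zeta_{t-w},\dots,\zeta_t$ is unchanged, and we use a
marginal in Lemma~\ref{pair}.

By Eqs.~(\ref{conc}), (\ref{ideal}) and (\ref{actual}), w.h.p.\ the number of
unmarked targets in every cell $C$ is within $r^2H^{-3}$ of $\int_CF$. No cell
then runs out of points of $S$, and no failure occurs.
\end{proof}

\section{Labelling of the Whole Spectrum}
\label{whole}

By Eq.~(\ref{diag}) and Chernoff's bound, w.h.p.\ every cell contains
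$r^2/\pi+O(r\ln N)$ eigenvalues. The cells have total area
$\pi N(1-O(H^{-3}))$, so only $O(NH^{-3})$ eigenvalues lie outside them. Fix a
spectrum which has these properties, lies in $|z|\le R+\ln N$, and satisfies
Lemma~\ref{chain}.

Call $\{a_1,\dots,a_n\}$ the \emph{reservoir}. Call an eigenvalue \emph{free}
if it belongs neither to the reservoir nor to a link. Each cell contains
between $n_0$ and $n_0+2r^2H^{-1/2}$ free eigenvalues, where
$n_0=\lfloor r^2(1/\pi-H^{-1/2})\rfloor$. Starting from the empty run, we apply
Lemma~\ref{profile} three times.

\emph{First step.} Put exactly $n_0$ free eigenvalues of each cell into $S$,
and let $U_1$ consist of all other free eigenvalues. Then
$|U_1|=O(NH^{-1/2})$. Part (a) gives a function $F_1\le H^{-1/2+o(1)}$ and a
run through $U_1$. Afterwards, the number of unused free eigenvalues in each
cell $C$ is within $r^2H^{-3}$ of $n_0-\int_CF_1$.

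\emph{Second step.} Let $\omega$ be the radial function which equals $1$ on
$|z|\le R(1-2H^{-3})$, vanishes outside $D$, and is linear in $|z|$ in between.
The function
\[
F_2=\omega\cdot\big(n_0r^{-2}-F_1-2H^{-3}\big)
\]
satisfies the assumptions of part (b). Each cell contains at least
$\int_CF_2+r^2H^{-3}$ unused free eigenvalues, and we continue the run through
them. At most $4r^2H^{-3}$ remain in each cell on which $\omega=1$. The other
cells have total area $O(NH^{-3})$. So the set $U_3$ of unused free eigenvalues
has size $O(NH^{-3})$.

\emph{Third step.} Apply part (a) to $U_3$, with the reservoir as $S$. This
requires at most $r^2H^{-3+o(1)}$ points per cell, and the reservoir has
$r^2H^{-2}$. The resulting run contains every free eigenvalue once, and some of
the $a_i$ once.

Finally, form the sequence
\[
(a_1),\ x^{(1)},\ (a_2),\ x^{(2)},\ \dots,\ (a_n),\ x^{(n)},\ \text{the run},
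\]
where $a_i$ is included exactly when the run has not used it. This is a
labelling of the whole spectrum.

Regard the link $x^{(i)}$ as a stretch with anchor $a_{i+1}$. Including
$a_{i+1}$ lengthens this stretch by one step, at which the guide equals
$a_{i+1}$. Likewise $a_1$ is the value of the guide before the first stretch.
The last link has anchor $0$, which is the initial anchor of the run. The whole
sequence is therefore a single guide plus quiet pieces, one for each link and,
by Eq.~(\ref{quiet}), one for the run. Since $L>k$, any $k+1$ consecutive times
meet at most two of these pieces. By Eq.~(\ref{guidebound}),
\[
M_{k,N}\le4wR\lambda+2\rho\lambda\le HR\lambda .
\]
This completes the proof of the Theorem.

\section{Comparison}
\label{comparison}

We first derive the Corollary. The function $\Lambda$ is a continuous
decreasing bijection from $(0,\pi)$ onto $(0,\infty)$, and Eq.~(\ref{level})
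says that
\[
\lambda_k(h)=\Big(2\sin\frac\theta2\Big)^k,\qquad\text{where }\Lambda(\theta)=h/k .
\]
The limit in (a) follows from Eq.~(\ref{main}) by letting $\delta\to0$. Since
$\int_0^\pi\ln(2\sin(\phi/2))\,d\phi=0$, we also have
\begin{equation}
\psi(\kappa)=\frac\kappa\pi\int_0^{\theta_\kappa}
\ln\frac{\sin(\theta_\kappa/2)}{\sin(\phi/2)}\,d\phi>0 .
\label{positive}
\end{equation}
For (b), note that $\Lambda(\pi-\phi)\sim\phi^3/(12\pi)$ and
$\ln\cos(\phi/2)\sim-\phi^2/8$ as $\phi\to0$. Hence
$k\ln2-\ln\lambda_k(h)\sim(k/8)(12\pi h/k)^{2/3}$ as $h/k\to0$. Substitute
$h=(\frac12\pm\delta)\ln N$ and let $\delta\to0$. The factor $\sqrt N$ is
negligible, because $\ln N=o(k^{1/3}(\ln N)^{2/3})$.

For the random labels of Ref.~\cite{Duras}, the identities
$\E\sum_j|Z_j|^2=N(N+1)/2$ and $\E|\sum_jZ_j|^2=N$ give
$\E Z_1\overline{Z_2}=-1/2$, and therefore
\[
\E|\Delta^kZ_1|^2=\frac{N+2}2\binom{2k}k .
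\]
At order $k\sim\kappa\ln N$, random labels thus have root mean square exponent
$\frac12+\kappa\ln2$. The short steps behind Eq.~(\ref{short}) guarantee the
exponent $\kappa\ln2$. The optimal exponent $\psi(\kappa)$ is strictly smaller
for every $\kappa$, since $\Lambda(\theta)<-\ln\sin(\theta/2)$. For small
$\kappa$ it is much smaller, as Eqs.~(\ref{psi}) and (\ref{positive}) give
\[
\psi(\kappa)\sim\frac\kappa\pi\,e^{-1/(2\kappa)}\qquad(\kappa\to0).
\]
The optimal differences reach the radius of the spectrum when
$\theta_\kappa=\pi/3$. Thus $\psi(\kappa)-\frac12$ has the sign of
$\kappa-\kappa_*$, where
\[
\kappa_*=\frac\pi2\Big(\int_{\pi/3}^\pi\ln\big(2\sin\tfrac\phi2\big)\,d\phi\Big)^{-1}
\approx1.548 .
\]
Equation~(\ref{short}) keeps the differences below $\sqrt N$ only for
$\kappa<1/(2\ln2)\approx0.721$.

The Theorem and the Corollary also hold for uncorrelated levels, that is, for
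$N$ independent uniform points in the disc of radius $\sqrt N$. Their joint
density obeys the bound used in the Proposition, and their counts in cells and
squares are binomial. Lemma~\ref{poisson} is immediate if we accept the first
$N$ proposals in the disc. Nothing else about the ensemble was used. Level
repulsion therefore has no effect on $\psi$ or on the constant in part (b).

For both ensembles, and among the orders $k=N^{o(1)}$, the levels can be
labelled with differences of size $N^{o(1)}$ if and only if $k=o(\ln N)$. By
the Proposition, all these conclusions remain true when the largest difference
is replaced by the root mean square. For $k=o(\ln N)$ we have not determined
the size of the factor $N^{o(1)}$. When $k$ is a fixed power of $N$, the lower
bound still applies, but we have not proved that it is sharp.

\end{document}
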